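\documentclass[conference,a4paper,onecolumn]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,cite}

\newcommand{\bE}{\mathbb{E}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\bZ}{\mathbb{Z}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\REG}{\textnormal{REG}}
\newcommand{\Rate}{\mathsf{R}}
\newcommand{\mi}{\textup{I}}
\newcommand{\kl}{\textup{D}_{\textnormal{KL}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\spn}{span}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
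\newtheorem{definition}{Definition}
\newtheorem{fact}{Fact}
\newenvironment{proof}{\par\emph{Proof:} }{\hfill$\blacksquare$\par\medskip}

\begin{document}

\title{Minimax Regret Bounds for Linear Bandits\\ with an Arbitrary Noise Density}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this work, we determine the minimax regret of $d$-dimensional linear bandits for every density of the additive noise, with no assumption on its tails or shape. The bounds match up to factors polylogarithmic in the dimension, the horizon, and the resolution of the density. First, we show that the regret is governed by the arithmetic progressions of shifts that the noise conceals in Hellinger distance. The upper bound rests on a potential argument for lattices and on the reverse Minkowski theorem. Then, we show that single shifts give the minimax regret of linear contextual bandits with polynomially many actions. Finally, we exhibit two sub-Gaussian densities with equivalent Hellinger moduli whose regrets differ by a factor $\sqrt d$, and we prove that Gaussian linear bandits whose expected rewards are multiples of $\Delta$ have regret $\tilde O(d/\Delta)$ on every action set.
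\end{abstract}

\section{Introduction}

In a linear bandit, an agent repeatedly picks a vector in $\bR^d$ and receives its inner product with an unknown parameter, corrupted by noise. In the contextual version, the available vectors change between rounds. Under Gaussian noise, the best possible \emph{regret} after $T$ rounds is $d\sqrt T$ for general action sets~\cite{dani,abbasi} and $\sqrt{dT}$ when there are few actions~\cite{auer,chu}, up to logarithms.

A natural question is how these rates depend on the distribution of the rewards. The information-theoretic analysis of Thompson Sampling (TS)~\cite{russo} was carried over to contextual bandits, mainly with binary rewards, in~\cite{neu}. Gouverneur, Rodr\'iguez-G\'alvez, Oechtering, and Skoglund~\cite{gouverneur} extended it to sub-Gaussian rewards and applied it to Laplace likelihoods and linear rewards. Up to logarithms, their bounds see the distribution only through its sub-Gaussian constant. Other works use its variance~\cite{hamidi} or a lower moment~\cite{tajdini}. None of these numbers describes the difficulty of a given noise. For example, bounded noise with a known sharp edge allows logarithmic regret under an excitation condition~\cite{xu}.

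In statistics, the finer quantity is the \emph{Hellinger modulus}~\cite{donoho}, the largest shift of the noise that a given number of samples cannot detect. It gives the rate of location estimation for unimodal densities~\cite{comptonvaliant}, and it has recently been used in linear regression~\cite{comptonschramm}. One might expect it to determine the regret as well.

In this paper, we show that it does not, and we identify the quantity that does. To see where it comes from, take actions in $\{\pm1\}^k$ and a parameter in $\{\pm\delta\}^k$. An uninformed action loses about $k\delta$, while its mean is an unknown multiple of $\delta$ of size about $\sqrt k\delta$. The instance is therefore hard when the noise conceals the whole progression $\delta,2\delta,\dots,\sqrt k\delta$. Our main result is that such progressions are the only source of difficulty, for every action set and every density.

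Our contributions are the following:
\begin{itemize}
\item Upper and lower bounds on the minimax regret of linear bandits that match up to polylogarithmic factors for every noise density (Theorem~\ref{th:main}). To our knowledge, no such characterization was known.
\item An experimental design that replaces the usual log-determinant potential by an invariant of lattices (Lemma~\ref{lem:design}). It lets us apply the reverse Minkowski theorem~\cite{regev} although the actions and the parameter are arbitrary real vectors.
\item The minimax regret of linear contextual bandits with polynomially many actions, again for every density (Theorem~\ref{th:context}).
\item Explicit rates in particular settings (Section~\ref{sec:applications}). These include a $\sqrt d$ separation between densities with equivalent Hellinger moduli, and a regret of $\tilde O(d/\Delta)$ when the means are multiples of $\Delta$, where the gap-dependent bounds of~\cite{dani,abbasi} give $\tilde O(d^2/\Delta)$.
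\end{itemize}

\section{Preliminaries}

\subsection{General Notation}

We write $[n]=\{1,\dots,n\}$ and $|\cdot|$ for the Euclidean norm. The letters $c,C$ denote positive absolute constants that may change between occurrences, and $x\asymp y$ means $cy\le x\le Cy$. The Hellinger distance between densities is given by $H^2(p,q)=\frac12\int(\sqrt p-\sqrt q)^2$. We use that $2H^2\le\kl$, and that the total variation between two $n$-fold products is at most $\sqrt{2n}$ times the largest Hellinger distance between corresponding factors.

\subsection{Problem Setting: Linear Bandits with Arbitrary Noise}

Fix integers $d,T\ge16$ and a probability density $f$ on $\bR$, all known to the agent. At round $t\in[T]$, the agent selects $A_t$ from a known finite set $\cA\subset\bR^d$ and observes $R_t=\ip{\theta}{A_t}+\xi_t$, where the $\xi_t$ are independent with density $f$. The unknown parameter satisfies $|\ip\theta a|\le1$ for all $a\in\cA$. We call $\ip\theta a$ the \emph{mean} of $a$, although $f$ need not have any moment. The size of $\cA$ is unrestricted, so compact sets are covered by discretization.

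\subsubsection{The minimax regret}
The quantity of interest is
\[
\REG^\star_f=\sup_{\cA}\ \inf_{\textnormal{policy}}\ \sup_\theta\ \bE\Big[\sum_{t=1}^T\Big(\max_{a\in\cA}\ip\theta a-\ip\theta{A_t}\Big)\Big].
\]
We may assume $\cA\subset[-1,1]^d$ and $\theta\in[-1,1]^d$. Indeed, by Cramer's rule this holds in the coordinates of a basis of actions with maximal volume~\cite{awerbuch}.

In the contextual problem, the context at round $t$ determines a set $\cA_t\subset[-1,1]^d$ of at most $K$ actions, where $K\ge2$. Again $\theta\in[-1,1]^d$ and all means lie in $[-1,1]$. The contexts are \emph{oblivious}: their sequence is drawn before the interaction and revealed round by round. This includes the i.i.d.\ contexts of~\cite{gouverneur}. We denote the corresponding minimax regret by $\REG^\star_{f,K}$.

\subsubsection{The progression modulus}
Let $h(u)=H\big(f,f(\cdot-u)\big)$. The function $h$ is even, continuous and subadditive, but it need not be monotone on $[0,\infty)$.

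\begin{definition}
For $k\ge1$ and $\eta>0$, the \emph{progression modulus} of $f$ is
\[
\omega_k(\eta)=\sup\big\{m^2\delta:\ m\in\mathbb N,\ \delta>0,\ m^2\le k,\ m^2\delta\le2,\ h^2(j\delta)\le\eta\textnormal{ for all }j\in[m]\big\}.
\]
The associated rate is $\Rate_k=\sup_{\eta>0}\,\omega_k(\eta)\min\{T,d/\eta\}$.
\end{definition}

Thus $\omega_1$ is the Hellinger modulus restricted to the range of the means, and $\omega_1\le\omega_d\le\sqrt d\,\omega_1$. Since $\omega_k(\eta)=2$ for $\eta\ge1$, the supremum may be restricted to $\eta\le1$, and $\Rate_k\ge2\min\{d,T\}$.

\subsubsection{The resolution}
Fix $\tau\in(0,1]$ such that $h(u)\le T^{-3}$ whenever $|u|\le\tau$, and let
\[
L=\log(dT/\tau).
\]
Such a $\tau$ exists for every density. If $h$ is bounded by a positive power of $|u|$ near zero, as it is when $f$ has bounded variation, then $L=O(\log(dT))$. The same holds for any noise law, even a discrete one, after adding a uniform dither of width $T^{-O(1)}$.

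\subsection{Lattices}

A \emph{lattice} $\cL$ is a discrete subgroup of a Euclidean space, and a \emph{sublattice} is any subgroup of it. Its determinant is its covolume in its span, with $\det\{0\}=1$. Its dual is $\cL^*=\{w\in\spn\cL:\ip wv\in\bZ\textnormal{ for all }v\in\cL\}$. For a sublattice $\cM$, the lattice $\cL/\cM$ is the orthogonal projection of $\cL$ onto $\cM^\perp$. For $\lambda>0$, let
\[
\deg_\lambda\cM=\rank(\cM)\log\lambda-\log\det\cM .
\]
We use three published results.

\begin{fact}[Reverse Minkowski theorem~\cite{regev}]\label{fact:rm}
Suppose that $\rank\cL\le n$ and that all sublattices of $\cL$ have determinant at least $1$. Then $\sum_{v\in\cL}e^{-\pi\gamma^2|v|^2}\le3/2$ for $\gamma=10(\log n+2)$.
\end{fact}

\begin{fact}[Transference~\cite{banaszczyk}]\label{fact:transference}
Suppose that $\rank\cL\le n$ and that all nonzero vectors of $\cL^*$ have length at least $x$. Then every point of $\spn\cL$ is within $n/(2x)$ of $\cL$.
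\end{fact}

\begin{fact}[Supermodularity~\cite{grayson}]\label{fact:super}
Any two sublattices of a lattice satisfy $\deg_\lambda(\cM\cap\cN)+\deg_\lambda(\cM+\cN)\ge\deg_\lambda\cM+\deg_\lambda\cN$.
\end{fact}

Fact~\ref{fact:super} is often stated for primitive sublattices, which contain all lattice points of their span. Passing to subgroups of finite index lowers both sides by the same amount, so it holds in general.

We call a sublattice $\cM\subset\cL$ that maximizes $\deg_\lambda$ a \emph{$\lambda$-core} of $\cL$. Such maximizers underlie the canonical filtration of~\cite{grayson}. A core exists because only finitely many sublattices have determinant below a given bound, and it is primitive. Moreover,
\begin{equation}\label{eq:core}
\textnormal{all sublattices of }\lambda^{-1}(\cL/\cM)\textnormal{ and of }\lambda\cM^*\textnormal{ have determinant at least }1.
\end{equation}
Indeed, the preimage in $\cL$ of $\cN\subset\cL/\cM$ has determinant $\det\cM\det\cN$. For $\cN\subset\cM^*$, the lattice $\cM\cap\cN^\perp$ has determinant at most $\det\cM\det\cN$. Comparing their degrees with that of $\cM$ gives~\eqref{eq:core}.

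\section{Main results}

In Section~\ref{sec:regret}, we state the characterization and derive it from an estimation result and an indistinguishability result. In Section~\ref{sec:estimation}, we construct the estimator, which is the main step. In Section~\ref{sec:contexts}, we turn to contextual bandits.

\subsection{Bounding the minimax regret}\label{sec:regret}

\begin{theorem}\label{th:main}
For every noise density $f$,
\[
c\,L^{-2}\,\Rate_d\ \le\ \REG^\star_f\ \le\ C\,L^{14}\,\Rate_d .
\]
\end{theorem}

The upper bound holds for each parameter and the lower bound is proved under a prior. Hence $\Rate_d$ also describes the optimal Bayesian regret under the least favorable prior. We have not optimized the powers of $L$.

The first lemma says that about $d/\eta$ plays estimate all the means to accuracy $\omega_d(\eta)$. Least squares on repeated actions would give $\sqrt d\,\omega_1(\eta)$.

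\begin{lemma}\label{lem:estimation}
There is an absolute constant $C_0$ with the following property. Let $\cB\subset\cA$ and $\eta\le1$ with $C_0dL^2/\eta\le T$. From at most $C_0dL^2/\eta$ plays in $\cB$, the agent can compute estimates $\hat\mu(a)$ such that, with probability at least $1-C_0/T$,
\[
\max_{a\in\cB}|\hat\mu(a)-\ip\theta a|\le C_0L^5\,\omega_d(C_0L^6\eta).
\]
\end{lemma}

It is proved in Section~\ref{sec:estimation}. The second lemma, proved in the Appendix, says that a concealed progression hides whether a sign vector belongs to a given code.

\begin{lemma}\label{lem:code}
There is an absolute constant $C_1\ge16$ with the following property. Suppose that $m^2\le d$, that $h^2(j\delta)\le\eta$ for all $j\in[m]$, and that $k=\lfloor m^2/(C_1L)\rfloor\ge C_1L$. Consider adaptive strategies that make at most $\min\{T,k/(C_1L\eta)\}$ queries $a_t\in\{\pm1\}^k$ and observe $\delta\ip S{a_t}+\xi_t$. There is a nonempty list $\cC$ of at most $2e^{k/16}$ points of $\{\pm1\}^k$ such that, for every such strategy, the laws of the history for $S$ uniform on $\{\pm1\}^k$ and for $S$ uniform on $\cC$ are within $1/8$ in total variation.
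\end{lemma}

\emph{Proof of Theorem~\ref{th:main}:}
For the upper bound we use phased elimination~\cite[Chapter 22]{lattimore}. Let $n_\ell=C_0dL^22^\ell$. For $\ell=0,1,\dots$ with $n_\ell\le T$, apply Lemma~\ref{lem:estimation} with $\eta=2^{-\ell}$ to the surviving actions, and let $\varepsilon_\ell$ be its error bound. Discard the actions whose estimate is more than $2\varepsilon_\ell$ below the largest one. After the last phase, play any survivor.

There are at most $CL$ phases, so failures of the lemma contribute at most $CL$ to the regret. Otherwise, an optimal action always survives, and the survivors of phase $\ell$ have gap at most $4\varepsilon_\ell$. At most $\min\{T,n_{\ell+1}\}$ rounds then pass until the next phase or the horizon ends. Hence the regret is at most
\[
CL+2\min\{T,n_0\}+\sum_\ell4\varepsilon_\ell\min\{T,n_{\ell+1}\}.
\]
With $\eta'=C_0L^62^{-\ell}$, the $\ell$-th summand is at most $CL^{13}\omega_d(\eta')\min\{T,d/\eta'\}\le CL^{13}\Rate_d$. The first two terms are at most $CL^2\Rate_d$, and the upper bound follows.

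For the lower bound, fix $\eta\le1$ and a pair $(m,\delta)$ admissible for $\omega_d(\eta)$, and let $k=\lfloor m^2/(C_1L)\rfloor$. We build $b\ge16$ blocks of actions on disjoint coordinates. The blocks have independent parameters, each with either a \emph{plain} or a \emph{planted} law, so that:
\begin{itemize}
\item[(i)] with at most $\min\{T,\bar n\}$ plays in a block, its two laws give histories within $1/8$ in total variation;
\item[(ii)] if exactly one block is planted, then with probability at least $7/8$ all actions outside it have gap at least $\varepsilon$.
\end{itemize}

If $k<C_1L$, take $b=d$ blocks, each consisting of one coordinate vector. Its mean is $-1$ when plain and $\delta-1$ when planted. Then (i) and (ii) hold with $\bar n=1/(128\eta)$ and $\varepsilon=\delta\ge cm^2\delta/L^2$.

If $k\ge C_1L$, take $b=\lfloor d/k\rfloor$ blocks, each a copy of the code $\cC$ of Lemma~\ref{lem:code}. The parameter of a block is $\delta S$, where $S$ is uniform on $\{\pm1\}^k$ when plain and uniform on $\cC$ when planted. All means are at most $k\delta\le1$ in absolute value, and (i) holds with $\bar n=k/(C_1L\eta)$. A planted block contains an action of mean $k\delta$. By Hoeffding's inequality, the probability that some action in a plain block has mean above $k\delta/2$ is at most $2de^{k/16}e^{-k/8}\le1/8$. So (ii) holds with $\varepsilon=k\delta/2$.

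In both cases, let $T'=\min\{T,\lceil b\bar n/16\rceil\}$ and $n=\lfloor8T'/b\rfloor$, so that $n\le\min\{\bar n,T'/2\}$. Fix a policy. When all blocks are plain, some block is played at most $T'/b$ times in expectation during the first $T'$ rounds. It is then played at most $n$ times with probability at least $7/8$. This event depends on that block only through its first $n$ rewards, so by (i) it has probability at least $3/4$ when the block is planted. By (ii), the regret under the latter prior is at least
\[
\tfrac58\cdot\tfrac{T'}2\cdot\varepsilon\ \ge\ cL^{-2}\,m^2\delta\min\{T,d/\eta\}.
\]
Taking the supremum over $(m,\delta)$ and $\eta$ concludes the proof.\hfill$\blacksquare$

\subsection{Bounding the estimation error}\label{sec:estimation}

The estimator needs three lemmata, whose proofs are in the Appendix. The first turns repeated plays of an action into one measurement whose error is essentially a small integer combination of a few fixed numbers.

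\begin{lemma}\label{lem:scalar}
Let $\eta\le1$ satisfy $\omega_1(\eta)\le1/2$ and $n=\lceil12L/\eta\rceil\le T$. There are $1\le r\le CL$ and $g\in\bR^r$, with $|g_j|\le2\omega_1(\eta)$ and $h(g_j)\le2\sqrt\eta$ for all $j$, such that the following holds. From $n$ plays of an action of mean $\mu$, the agent can compute a number $Y$ that, except with probability $CT^{-2}$, equals
\[
\mu+\ip Eg+\tau\zeta .
\]
Here $(E,\zeta)\in\bZ^r\times\bR$ is a symmetric random vector of squared norm at most $5r$, independent across measurements.
\end{lemma}

We now view a set of measurements as a noisy lattice point. Let $\kappa=\tau/(dT)$. To actions $a_1,\dots,a_N$ we associate the lattice $\cL_N$ of all vectors
\[
v(z,e)=\bigg(\frac{\kappa z}{\sqrt d},\ \Big(e_i,\ \frac{\ip{e_i}g+\kappa\ip z{a_i}}\tau\Big)_{i\in[N]}\bigg),\qquad z\in\bZ^d,\quad e_1,\dots,e_N\in\bZ^r .
\]
Here $\kappa z$ stands for the parameter and $e_i$ for the error of measurement $i$. For a vector $v$ with first block $v_0\in\bR^d$, let $\ell_a(v)=\sqrt d\ip{v_0}a$. Then $\ell_a(v(z,e))=\kappa\ip za$ is the corresponding mean of $a$.

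The following objects in $\bR^{r+1}$ depend on $g$ and on a scale $\lambda\ge1$, but not on the actions:
\[
\cK=\{(e,\ip eg/\tau):e\in\bZ^r\},\qquad\varphi=(-g,\tau),\qquad\cU=(\bZ^r\times\{0\})\cap\cK_1^\perp,
\]
where $\cK_1$ is a fixed $4\lambda$-core of $\cK$. Note that $\varphi$ is orthogonal to $\cK$.

The next lemma is the key step. After about $d$ well chosen measurements, \emph{every} action has an integer structure on the core of $\cL_N$.

\begin{lemma}\label{lem:design}
There are $a_1,\dots,a_N\in\cB$, with $N\le d\log_2(2\lambda\sqrt d/\kappa)$, such that the following holds for any $\lambda$-core $\cM$ of $\cL_N$. For every $a\in\cB$ there is a linear map $B_a:\bR^{r+1}\to\spn\cM$ of operator norm at most $2$ with
\[
B_a\,\cU\subset\cM^*\qquad\textnormal{and}\qquad\ell_a(v)=\ip{B_a\varphi}v\quad\textnormal{for all }v\in\spn\cM .
\]
\end{lemma}

The third lemma is a dichotomy. Either $\varphi$ is close to the span of short vectors of $\cU$, or the noise conceals a long progression.

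\begin{lemma}\label{lem:progression}
There are subspaces $V_1\subset V_2\subset V_4\subset\cdots$ of $\spn\cU$ such that, for each power of two $m$:
\begin{itemize}
\item[(a)] $V_m$ is spanned by at most $r$ vectors of $\cU$ of length at most $m\sqrt r$;
\item[(b)] if $\sigma_m$ is the distance from $\varphi$ to $V_m$, there is $\delta>0$ with $r\sigma_m/2\le m\delta\le3r\sigma_m/2$ and $h^2(j\delta)\le Cr^3\lambda^2\eta$ for all $j\in[m]$.
\end{itemize}
\end{lemma}

\emph{Proof of Lemma~\ref{lem:estimation}:}
Write $\bar\omega=\omega_d(C_0L^6\eta)$. We may assume $\bar\omega\le1/(C_0L^5)$, since otherwise the estimate $0$ suffices. In particular, Lemma~\ref{lem:scalar} applies. Set
\[
\gamma=10\big(\log(d+rT)+2\big)\le CL,\qquad\lambda^2=160r(\pi\gamma^2+\log T)\le CL^3 .
\]
Measure each action $a_i$ of Lemma~\ref{lem:design} once, obtaining $Y_i$. As $N\le CdL$, this takes at most $C_0dL^2/\eta$ plays for $C_0$ large. Thus $N\le T$ and $\rank\cL_N\le d+rT$. At a cost of $C/T$ in probability, we may take $Y_i=\ip\theta{a_i}+\ip{E_i}g+\tau\zeta_i$ for all $i$.

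Let $z^\star$ be $\theta/\kappa$ rounded toward zero and $v^\star=v(z^\star,E)$. The agent knows $y=\big(0,(0,Y_i/\tau)_{i\in[N]}\big)$. Since $|\ip{\theta-\kappa z^\star}a|\le\tau/T$ for every action, the vector $W=y-v^\star$ is the sum of $\big(0,(-E_i,\zeta_i)_{i\in[N]}\big)$ and a deterministic vector of norm at most $2$. Hence $|W|\le\sqrt{5rN}+2\le CL\sqrt d$. By Hoeffding's inequality, for every fixed vector $x$ and $u\ge0$,
\begin{equation}\label{eq:tail}
\bP\big[\ip Wx>(2+u)|x|\big]\le e^{-u^2/(10r)} .
\end{equation}

\emph{Exact decoding outside the core.}
Let $P$ be the orthogonal projection onto $\spn\cM$. Let $\hat q$ be a point of $\cL_N/\cM$ closest to $y-Py$, and define
\[
\hat\mu(a)=\ell_a(\hat q+Py).
\]
If $\hat q\ne v^\star-Pv^\star$, then $\ip Wq\ge|q|^2/2$ for some nonzero $q\in\cL_N/\cM$. By~\eqref{eq:core}, each such $q$ has $|q|\ge\lambda>8$. So \eqref{eq:tail} with $u=|q|/4$ and Fact~\ref{fact:rm} bound the probability of this event by
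\[
\sum_{q\ne0}e^{-|q|^2/(160r)}\le\frac1T\sum_{q\ne0}e^{-\pi\gamma^2|q/\lambda|^2}\le\frac1{2T}.
\]
Otherwise $\hat q+Py=v^\star+PW$, and Lemma~\ref{lem:design} gives
\begin{equation}\label{eq:error}
|\hat\mu(a)-\ip\theta a|\le\tau+|\ip{B_a\varphi}W|\qquad\textnormal{for all }a\in\cB .
\end{equation}

\emph{Chaining inside the core.}
Let $M$ be the largest power of two not exceeding $\sqrt d$. Let $\varphi_m$ be the component of $\varphi$ orthogonal to $V_m$, and set $\varphi_{1/2}=\varphi$ and $\sigma_{1/2}=|\varphi|$. Then
\[
\varphi=\varphi_M+\sum_{m=1,2,4,\dots,M}\psi_m,\qquad\psi_m=\varphi_{m/2}-\varphi_m\in V_m,\qquad|\psi_m|\le\sigma_{m/2}.
\]
By~\eqref{eq:core} and Fact~\ref{fact:rm}, the lattice $\cM^*$ has at most $\frac32e^{\pi\gamma^2\lambda^2x^2}$ points of length at most $x$. By Lemma~\ref{lem:design} and Lemma~\ref{lem:progression}(a), the restriction of $B_a$ to $V_m$ is determined by at most $r$ points of $\cM^*$ of length at most $2m\sqrt r$. Therefore $B_a\psi_m$ takes at most $\exp(CL^7m^2)$ values as $a$ varies, however large $\cB$ is.

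By~\eqref{eq:tail} and a union bound, with probability at least $1-1/T$,
\begin{equation}\label{eq:chain}
|\ip{B_a\psi_m}W|\le CL^4m\,\sigma_{m/2}\qquad\textnormal{for all }a\in\cB\textnormal{ and }m=1,2,4,\dots,M .
\end{equation}
The remaining term satisfies $|\ip{B_a\varphi_M}W|\le2\sigma_M|W|\le CLM\sigma_M$.

\emph{Comparison with the modulus.}
We have $\tau\le\omega_1(\eta)\le\bar\omega$, and so $\sigma_{1/2}\le3\sqrt r\bar\omega$. For $1\le m\le M$, take $\delta$ from Lemma~\ref{lem:progression}(b). For $C_0$ large, it satisfies $h^2(j\delta)\le C_0L^6\eta$ for $j\in[m]$, and $\delta\le5r^{3/2}\bar\omega\le2$. Also $m^2\delta\le2$, since otherwise the largest $m'<m$ with $m'^2\delta\le2$ would show that $\bar\omega>1/2$. Thus $(m,\delta)$ is admissible for $\bar\omega$, and $m\sigma_m\le2m^2\delta\le2\bar\omega$. Summing the at most $L$ terms in~\eqref{eq:chain} bounds~\eqref{eq:error} by $CL^5\bar\omega$.\hfill$\blacksquare$

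\subsection{Bounding the regret with contexts}\label{sec:contexts}

With contexts, an action may never be offered twice, so Lemma~\ref{lem:scalar} is unavailable. We use instead the information gained about the parameter, as in~\cite{neu,gouverneur}. We average it over the rewards, so that the choice of what to explore does not depend on the noise.

\begin{theorem}\label{th:context}
Let $L_K=L+\log K$. For every noise density $f$,
\[
c\,\Rate_1\le\REG^\star_{f,K}\le CL_K^3\,\Rate_1 .
\]
The lower bound holds with i.i.d.\ contexts.
\end{theorem}

\begin{proof}
We combine posterior sampling with the layers of~\cite{auer,chu} and the metric median of~\cite{hsu}. Let $\cG=(\tau/d)\bZ^d\cap[-16d,16d]^d$. In the \emph{ideal model}, the parameter $\Theta$ is uniform on $\cG$. For a fixed list of actions $\mathbf a$ with rewards $\mathbf R$, and a further action $a$ with reward $R$, let $\iota(\mathbf a,a)=\mi(\Theta;R\,|\,\mathbf R)$ in this model. This number depends only on the actions. If $\hat\Theta$ is drawn from the posterior given $\mathbf R$, the triangle inequality through the predictive law of $R$ and $2H^2\le\kl$ give
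\begin{equation}\label{eq:info}
\bE\,h^2(\ip{\hat\Theta-\Theta}a)\le2\iota(\mathbf a,a).
\end{equation}

A \emph{predictor} draws a private shift $\Theta_0$ uniformly from $\cG$ and adds $\ip{\Theta_0}{A_t}$ to each reward that it receives. It samples $\hat\Theta$ from the ideal posterior given the shifted rewards (arbitrarily, if this is undefined) and predicts $\ip{\hat\Theta-\Theta_0}a$.

Suppose that its list $\mathbf a$ is fixed and $\iota(\mathbf a,a)\le\eta/256$, where $\eta\ge1/(2T)$. Rounding $\theta$ toward zero to a grid point $\theta^\circ$ moves each mean by at most $\tau$, and the law of the data by at most $1/16$ in total variation. The law of $\theta^\circ+\Theta_0$ is within $1/16$ of uniform. By~\eqref{eq:info}, the ideal error has $h^2>\eta/16$ with probability at most $1/8$. So, with probability at least $3/4$, the actual prediction error $u$ satisfies
\begin{equation}\label{eq:good}
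h(u)\le\sqrt\eta/4+T^{-3}\le\sqrt\eta/2 .
\end{equation}

The policy keeps $\lceil CL_K\rceil$ independent predictors at each level $\ell=0,\dots,\lceil\log_2T\rceil$, and sets $\eta_\ell=2^{-\ell}$. Each round starts at level $0$ with all available actions and proceeds as follows:
\begin{itemize}
\item If some surviving action $a$ has $\iota(\mathbf a,a)>\eta_\ell/256$ for some predictor of the level, play $a$ and give the reward to that predictor alone. Ties are broken by a fixed order.
\item Otherwise, for each survivor $a$, pick $\hat\mu(a)\in[-1,1]$ within $h$-distance $\sqrt{\eta_\ell}/2$ of more than half of the predictions, or $0$ if there is no such point. Discard the actions with $\hat\mu(a)<\max\hat\mu-2\omega_1(\eta_\ell)$ and go to the next level.
\end{itemize}
After the last level, play any survivor.

Give each predictor its own sequence of noise variables, and condition on the contexts and on all randomness of the levels below $\ell$. Then the actions reaching level $\ell$ and the lists of its predictors are fixed, and these predictors are independent. By Hoeffding's inequality and a union bound, with probability at least $1-1/T$, a strict majority satisfies~\eqref{eq:good} in every vote. Two majorities intersect, so $h^2(\hat\mu(a)-\ip\theta a)\le\eta_\ell$, and hence $|\hat\mu(a)-\ip\theta a|\le\omega_1(\eta_\ell)$. On this event, the survivors of level $\ell$ have gap at most $4\omega_1(\eta_\ell)$.

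By the chain rule, the values of $\iota$ along a list sum to at most $\log|\cG|\le CdL$. So at most $\min\{T,CdL_K^2/\eta_\ell\}$ rounds stop at level $\ell$. Each costs at most $4\omega_1(2\eta_\ell)$, for a total of $CL_K^2\Rate_1$ per level. The rounds that pass all levels cost at most $4T\omega_1(1/T)\le4\Rate_1$. This proves the upper bound.

For the lower bound, let $\delta\le2$ satisfy $h^2(\delta)\le\eta$. Draw the contexts uniformly from $[d]$, and in context $i$ offer the $i$-th coordinate vector and its negative. Let the coordinates of $\theta$ be independent and uniform on $\{\pm\delta/2\}$. At round $t$, the current context has appeared $(t-1)/d$ times on average. The two values of its coordinate thus give histories within total variation $\sqrt{2\eta(t-1)/d}$. While $t-1\le d/(8\eta)$, the agent loses $\delta$ with probability at least $1/4$, for a total of at least $c\delta\min\{T,d/\eta\}$.
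\end{proof}

Obliviousness matters here, since the rate $\sqrt{dT}$ is not attainable against adaptively chosen contexts~\cite{jin}.

\section{Applications}\label{sec:applications}

\subsection{Noise with a power-law modulus}

When $h$ is comparable to a monotone function, concealing a shift implies concealing all smaller ones, and the longest progressions are always available.

\begin{corollary}
Suppose that $h^2(u)\asymp\min\{1,|u/\beta|^\alpha\}$ on $[-2,2]$, for some $\beta>0$ and $\alpha\in[1,2]$. Then
\[
\Rate_d\asymp\min\big\{T,\ d+\beta d^{\frac12+\frac1\alpha}T^{1-\frac1\alpha}\big\},\qquad
\Rate_1\asymp\min\big\{T,\ d+\beta d^{\frac1\alpha}T^{1-\frac1\alpha}\big\}.
\]
\end{corollary}

\begin{proof}
Let $k\in\{1,d\}$. The values $\eta\ge c$ contribute order $\min\{T,d\}$. For $\eta<c$, dividing a concealed shift into equal steps shows that $\omega_k(\eta)\asymp\min\{1,\sqrt k\beta\eta^{1/\alpha}\}$. The product of this expression with $\min\{T,d/\eta\}$ is largest at $\eta=d/T$.
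\end{proof}

Gaussian, Laplace and Cauchy noise have $\alpha=2$. For the Laplace likelihoods that appear in~\cite{gouverneur}, with linear means, the optimal contextual regret is therefore $\min\{T,d+\beta\sqrt{dT}\}$ up to logarithms. Uniform noise has $\alpha=1$.

\subsection{Quantized noise}

The next example shows that progressions cannot be dropped from Theorem~\ref{th:main}. Let $\Delta\in(0,1]$, let $w=\Delta/(dT)$, and let $G$ be a standard Gaussian variable. Consider two sub-Gaussian densities:
\begin{itemize}
\item $f_1$ is the density of $\Delta\lfloor G/\Delta\rfloor+U$, with $U$ independent and uniform on $[0,w]$;
\item $f_2$ is the mixture of the law of $G$, with weight $1-\Delta^2$, and the uniform law on $[0,w\Delta^2]$, with weight $\Delta^2$.
\end{itemize}
For both, one can take $\tau=wT^{-6}/2$, so that $L\le C\log(dT/\Delta)$.

\begin{corollary}\label{cor:separation}
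For $f_1$, $\Rate_d\le Cd/\Delta$. Suppose further that $\Delta\le d^{-1/2}$ and $T\ge d/\Delta^2$. Then the Hellinger moduli of $f_1$ and $f_2$ agree up to constant factors in the argument and the value. Nevertheless, $\Rate_d\asymp d/\Delta$ for $f_1$, while $\Rate_d\asymp d^{3/2}/\Delta$ for $f_2$.
\end{corollary}

\begin{proof}
For $f_1$, every integer $j$ and $|u|\le\Delta/2$ satisfy
\[
1-h^2(j\Delta+u)=\big(1-h^2(j\Delta)\big)(1-|u|/w)_+ .
\]
Moreover $c(j\Delta)^2\le h^2(j\Delta)\le(j\Delta)^2$ for $|j\Delta|\le3$. The upper bound is data processing, and the lower bound follows by testing the sign of the observation.

Let $(m,\delta)$ be admissible at some $\eta<1$. All terms of the progression are then within $w$ of $\Delta\bZ$. If $\delta<w$, this forces $m\delta<w$, so $m^2\delta\le1/T$. Otherwise $\delta\ge\Delta/2$ and $(m\delta)^2\le C\eta$, so $m^2\delta\le C\eta/\Delta$. Hence $\Rate_d\le Cd/\Delta$. The pair $(1,\Delta)$ at $\eta=\Delta^2$ gives the reverse inequality when $T\ge d/\Delta^2$.

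For $f_2$, we have $h^2(u)\asymp u^2+\min\{\Delta^2,|u|/w\}$ on $[-2,2]$. The upper bound follows from joint convexity. The lower bound follows from a sign test and from integrating over the set where exactly one of the two narrow components is present. So both moduli are of order $w\eta$ for $\eta\le c\Delta^2$, and of order $\sqrt\eta$ for $C\Delta^2\le\eta\le1$. For $f_2$ this gives $\Rate_d\le\sqrt d\,\Rate_1\le Cd^{3/2}/\Delta$. The pair $m=\lfloor\sqrt d\rfloor$, $\delta=\Delta/m$ at $\eta=C\Delta^2$ attains this order.
\end{proof}

\subsection{Gaussian bandits with discrete means}

Theorem~\ref{th:main} also has a consequence for ordinary Gaussian noise. It covers, for example, combinatorial bandits with integer weights and any family of feasible sets.

\begin{corollary}
Suppose that the noise is standard Gaussian and that all means lie in $\Delta\bZ\cap[-1,1]$ for a known $\Delta\le1$. For every action set, some policy has regret at most
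\[
C\,\frac d\Delta\,\log^{14}(dT/\Delta).
\]
For $T\ge d/\Delta^2$, some action set forces regret at least $cd/\Delta$.
\end{corollary}

\begin{proof}
Replace each reward $R_t$ by $\Delta\lfloor R_t/\Delta\rfloor+U_t$, with $U_t$ uniform on $[0,w]$. As the means are multiples of $\Delta$, the new rewards have the same parameter and noise density $f_1$. Apply Theorem~\ref{th:main} and Corollary~\ref{cor:separation}. The lower bound is the $d$-armed instance in the proof of Theorem~\ref{th:main}, with means $0$ and $\Delta$.
\end{proof}

\section{Conclusion}

Theorem~\ref{th:main} reduces the minimax regret of linear bandits, for every noise density, to a one-dimensional question about the progressions that the density conceals. Theorem~\ref{th:context} shows that single shifts suffice when there are polynomially many actions, even if these change at every round. The applications show that, with many actions, the regret can lie at either end of the range from $\Rate_1$ to $\sqrt d\,\Rate_1$.

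Our policies need to know the density and are not computationally efficient. We have not determined whether the rate $\Rate_d$ is attainable when exponentially large action sets change at every round, nor whether TS itself attains it.

\appendices
\section{Proofs of lemmata}

\subsection{Proof of Lemma~\ref{lem:code}}

Let $n=\lfloor\min\{T,k/(C_1L\eta)\}\rfloor$. By padding and by conditioning on its internal randomness, we may assume that the strategy is deterministic and makes exactly $n$ queries. Let $\mathbf R$ denote its observations.

\emph{The strategy gains little information.}
Let $S$ be uniform on $\{\pm1\}^k$. We describe the means by a short list of corrections, as in~\cite{hardt}. Start from $\hat s=0$. At round $t$, while $|\ip{S-\hat s}{a_t}|>m/4$, add $\pm\frac m{4k}a_t$ to $\hat s$, with the sign of this inner product. Each correction lowers $|S-\hat s|^2$ by at least $m^2/(16k)$, so there are at most $16k^2/m^2$ corrections in total. The list of their rounds and signs therefore has at most $(2n+1)^{16k^2/m^2}\le e^{16k/C_1}$ possible values.

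Let $p_t$ be the integer nearest to $\ip{\hat s}{a_t}$ after the corrections of round $t$. Then $\ip S{a_t}-p_t$ is an integer in $[-m/2,m/2]$, determined by $S$ and the earlier observations. Let $\bar f$ be the average of $f(\cdot-j\delta)$ over the integers $|j|\le m/2$. For each such $j$, we have $f(\cdot-j\delta)\le(m+1)\bar f$ and, by convexity, $H^2(f(\cdot-j\delta),\bar f)\le\eta$. The inequality $\kl(p\|q)\le(4+2\log\sup(p/q))H^2(p,q)$ from~\cite{birge} gives $\kl(f(\cdot-j\delta)\|\bar f)\le CL\eta$.

Each possible list defines a law for $\mathbf R$: run the strategy, apply the listed corrections, and draw the $t$-th observation from $\bar f(\cdot-p_t\delta)$. Let $Q$ be the uniform mixture of these laws. Bounding its density from below by the term of the true list gives
\begin{equation}\label{eq:compression}
\mi(S;\mathbf R)\le\bE\,\kl(\bP_{\mathbf R|S}\|Q)\le16k/C_1+CnL\eta\le Ck/C_1 .
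\end{equation}

\emph{One code approximates all likelihoods.}
Every likelihood function has the form $s\mapsto\prod_{t\le n}w_t(\ip s{a_t})$ with $w_t\ge0$. For fixed $a_1,\dots,a_n$, its superlevel sets are halfspaces in the $n(k+1)$ indicator features $1\{\ip s{a_t}=j\}$. To see this, take logarithms and replace $\log0$ by a large negative number. By Sauer's lemma, the total number of such subsets of the cube is at most
\[
2^{kn}(2^k+1)^{n(k+1)+1}\le\exp(CTk^2).
\]
Draw $\lceil e^{k/16}\rceil$ independent uniform points of the cube. By Hoeffding's inequality and a union bound, there is an outcome $\cC$ on which each of these subsets has frequency within $Ck\sqrt Te^{-k/32}$ of its uniform measure.

Let $\Lambda=e^{k/64}$, and let $\rho(s,\mathbf R)=d\bP_{\mathbf R|S=s}/d\bP_{\mathbf R}$, whose average over the cube is $1$. Integrating over the levels in $(0,\Lambda)$ shows that the averages of $\min\{\rho,\Lambda\}$ over $\cC$ and over the cube differ by at most $Ck\sqrt Te^{-k/64}$. This is at most $1/16$ for $C_1$ large, as $k\ge C_1L$.

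The total variation in the statement is thus
\[
\bE\Big(1-\frac1{|\cC|}\sum_{s\in\cC}\rho(s,\mathbf R)\Big)_+
\le\frac1{16}+\bE\,2^{-k}\sum_{s\in\{\pm1\}^k}\big(\rho(s,\mathbf R)-\Lambda\big)_+
\le\frac1{16}+\bP[\rho(S,\mathbf R)>\Lambda].
\]
Since $x\log(1/x)\le1$, we have $\bE(\log\rho(S,\mathbf R))_+\le\mi(S;\mathbf R)+1$. By Markov's inequality, the last probability is at most $64(\mi(S;\mathbf R)+1)/k$. By~\eqref{eq:compression}, this is at most $1/16$ for $C_1$ large.\hfill$\blacksquare$

\subsection{Proof of Lemma~\ref{lem:scalar}}

Let $\cS=\{u\in[-2,2]:h^2(u)\le\eta\}$. The hypotheses give $[-\tau,\tau]\subset\cS\subset[-1/2,1/2]$. Draw a uniformly shifted grid $\Gamma$ of spacing $\tau$, and consider the likelihood $\prod_tf(R_t-\nu)$ of each $\nu\in\Gamma$.

Let $\nu_0$ be one of the two grid neighbors of $\mu$. Call $\nu\in\Gamma$ \emph{bad} if $\nu-\mu\in[-2,2]\setminus\cS$. A bad point has $h(\nu-\nu_0)\ge\sqrt\eta-T^{-3}\ge\sqrt\eta/2$. If the true mean were $\nu_0$, Markov's inequality for the square root of the likelihood ratio would show that $\nu$ is at least as likely as $\nu_0$ with probability at most $e^{-n\eta/4}$. Changing the true mean to $\mu$ costs $\sqrt{2n}T^{-3}$ in total variation. There are at most $5/\tau$ bad points. So, except with probability $CT^{-2}$, both neighbors of $\mu$ are strictly more likely than every bad point.

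The agent first maximizes the likelihood over $\Gamma\cap[-1,1]$, obtaining $\tilde\mu$. It then takes the smallest maximizer $\hat\mu$ over $\Gamma\cap[\tilde\mu-1,\tilde\mu+1]$. The first window contains a neighbor of $\mu$, so $\tilde\mu\in\mu+\cS$ on the event above. The second window then contains $\mu+\cS$ and lies in $\mu+[-2,2]$. Hence $\hat\mu=\mu+Z$, where $Z$ is the smallest maximizer of $u\mapsto\prod_tf(\xi_t-u)$ over $(\Gamma-\mu)\cap\cS$. The law of $Z$ does not depend on $\mu$. The agent can therefore simulate an independent copy $Z'$ and output $Y=\hat\mu-Z'$.

It remains to represent the points of $\cS$, for which we use dissociated sets~\cite{tao}. Round each point of $\cS/\tau$ to the nearest integer. Among the resulting integers, choose a maximal set $\{q_1,\dots,q_r\}$ whose subset sums are all distinct. Then $r\ge1$ and $2^r\le r/\tau+1$, so $r\le CL$. By maximality, each of the rounded integers is a combination of the $q_j$ with coefficients in $\{0,\pm1\}$.

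Let $g_j=\tau q_j$. It is within $\tau/2$ of $\cS$, which gives the stated bounds on $|g_j|$ and $h(g_j)$. Every $u\in\cS$ has a fixed representation $u=\ip{e(u)}g+\tau s(u)$, with $e(u)\in\{0,\pm1\}^r$ and $|s(u)|\le1/2$. Take $E=e(Z)-e(Z')$ and $\zeta=s(Z)-s(Z')$.\hfill$\blacksquare$

\subsection{Proof of Lemma~\ref{lem:design}}

In this proof, $\deg$ stands for $\deg_{2\lambda}$, and $D(\cL)$ is the largest degree of a sublattice of $\cL$.

\emph{The potential.}
Let $\cL'$ be the lattice obtained from $\cL_N$ by appending an action $a$. Its points are
\[
\big(v,\ e,\ (\ip eg+\ell_a(v))/\tau\big),\qquad v\in\cL_N,\ e\in\bZ^r .
\]
The coordinate projection $\Pi:\cL'\to\cL_N$ has kernel $\{0\}\times\cK$, which we identify with $\cK$. Let $\cM'$ be a $2\lambda$-core of $\cL'$, and let $\cJ=\cM'\cap\cK$ and $\cN=\Pi\cM'$.

Since $\rank\cM'=\rank\cJ+\rank\cN$, the map $\Pi$ is a bijection from $\spn(\cM')\cap\cJ^\perp$ to $\spn\cN$. Let $F$ be its inverse, so that $\cM'/\cJ=F\cN$. As $\Pi$ is a contraction, all singular values of $F$ are at least $1$. If $\chi\ge1$ is their product, then $\det\cM'=\chi\det\cJ\det\cN$. Define the \emph{gain} of $a$ as
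\begin{equation}\label{eq:gain}
D(\cL_N)+D(\cK)-D(\cL')=\big[D(\cL_N)-\deg\cN\big]+\big[D(\cK)-\deg\cJ\big]+\log\chi .
\end{equation}
All three terms on the right are nonnegative.

Start from $N=0$, and append actions as long as some action of $\cB$ has gain at least $\log2$. The points of $\cL_N$ with $z=0$ form an orthogonal sum of $N$ copies of $\cK$, so $D(\cL_N)\ge ND(\cK)$. The gains therefore sum to
\[
D(\cL_0)+ND(\cK)-D(\cL_N)\le D(\cL_0)=d\log(2\lambda\sqrt d/\kappa).
\]
Hence the process stops within the stated number of steps. Fix the final list and any $a\in\cB$. Each term on the right of~\eqref{eq:gain} is then less than $\log2$.

\emph{The lattice $\cN$ contains $\cM$.}
By Fact~\ref{fact:super} and since $\cM$ is a $\lambda$-core,
\[
\log2>\deg(\cM+\cN)-\deg\cN\ge\deg\cM-\deg(\cM\cap\cN)\ge\big(\rank\cM-\rank(\cM\cap\cN)\big)\log2 .
\]
So the two ranks agree. The difference $\deg\cM-\deg(\cM\cap\cN)$ is then the logarithm of the index of $\cM\cap\cN$ in $\cM$. This index is less than $2$, so $\cM\subset\cN$.

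\emph{The lattice $\cJ$ lies in $\spn\cK_1$.}
Similarly, since $\cK_1$ is a $4\lambda$-core,
\[
\log2>\deg(\cJ\cap\cK_1)-\deg\cJ\ge\deg\cK_1-\deg(\cJ+\cK_1)\ge\big(\rank(\cJ+\cK_1)-\rank\cK_1\big)\log2 .
\]
So these ranks agree as well.

\emph{The map $B_a$.}
For $v\in\spn\cM$, write $Fv=(v,B_a^\top v)$. This defines $B_a$, whose norm is at most that of $F$, and hence at most $\chi<2$. Every $(v,x)\in\spn\cL'$ satisfies $\ip\varphi x=\ell_a(v)$, so $\ip{B_a\varphi}v=\ell_a(v)$.

Finally, let $v\in\cM$ and $u\in\cU$. Since $\cM\subset\cN$, there is $x\in\bZ^r\times\bR$ with $(v,x)\in\cM'$. The difference $x-B_a^\top v$ lies in $\spn\cJ\subset\spn\cK_1$ and is therefore orthogonal to $u$. Hence $\ip{B_au}v=\ip ux\in\bZ$, that is, $B_au\in\cM^*$.\hfill$\blacksquare$

\subsection{Proof of Lemma~\ref{lem:progression}}

\emph{Part (a).}
Start from $V=\{0\}$. For $m=1,2,4,\dots$ in turn, as long as some $u\in\cU\setminus V$ is within distance $m$ of $V$, add it to the span. Call the resulting subspace $V_m$. All Gram--Schmidt lengths of the vectors added so far are at most $m$. By subtracting integer combinations of earlier vectors, we can make all Gram--Schmidt coefficients at most $1/2$ in absolute value. Each vector then has length at most $m\sqrt r$.

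\emph{Part (b).}
We first show that every $x\in\bR^{r+1}$ having integer inner products with $\cU$ satisfies
\begin{equation}\label{eq:conceal}
h(\ip\varphi x)\le C\sqrt{r\eta}\,(|x|+r\lambda).
\end{equation}
Let $X\subset\bR^r$ be the span of the first $r$ coordinates of $\cK_1$. It is a rational subspace, and $\cU=(\bZ^r\cap X^\perp)\times\{0\}$. The dual of $\bZ^r\cap X^\perp$ is the projection of $\bZ^r$ onto $X^\perp$, so the first $r$ coordinates of $x$ lie in $\bZ^r+X$. Thus $x=(e,s)+x'$ with $(e,s)\in\bZ^r\times\bR$ and $x'\in\spn\cK_1$.

By~\eqref{eq:core} and Fact~\ref{fact:transference}, $x'$ is within $2r\lambda$ of $\cK_1$. Since $\cK_1\subset\bZ^r\times\bR$, we may take $|x'|\le2r\lambda$, and then $|(e,s)|\le|x|+2r\lambda$. As $\varphi$ is orthogonal to $\cK$, we have $\ip\varphi x=\tau s-\ip eg$. Subadditivity of $h$ gives
\[
h(\ip\varphi x)\le(|s|+1)T^{-3}+2\sqrt\eta\sum_{j=1}^r|e_j|,
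\]
which proves~\eqref{eq:conceal} because $\eta\ge1/T$.

By construction, the projection of $\cU$ onto $V_m^\perp$ is a lattice whose nonzero vectors are longer than $m$. The points of $V_m^\perp$ that have integer inner products with $\cU$ form the orthogonal sum of the dual of this lattice and the subspace $\cU^\perp$. By Fact~\ref{fact:transference}, every point of $V_m^\perp$ is within $r/(2m)$ of one of them.

Let $\varphi_m$ be the component of $\varphi$ orthogonal to $V_m$, and note that $\sigma_m=|\varphi_m|\ge\tau>0$. Choose such a point $x$ within $r/(2m)$ of $\frac rm\varphi_m/\sigma_m$. Then $|x|\le3r/(2m)$, and $\delta=\ip\varphi x=\ip{\varphi_m}x$ satisfies $r\sigma_m/2\le m\delta\le3r\sigma_m/2$. Applying~\eqref{eq:conceal} to $jx$ for $j\in[m]$ gives $h^2(j\delta)\le Cr^3\lambda^2\eta$.\hfill$\blacksquare$

\end{document}
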